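# The Gain of Nonlinear Estimation of Multiple Signals in Linear Systems with Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck, Ben-Tal and Eldar studied the best linear estimator of $N$ norm-bounded vectors in $\mathbb R^m$, observed through the same matrix in noise with an elementary block circulant covariance. We ask how much is gained by dropping linearity. We assume Gaussian noise with positive definite cross-covariance, a known model matrix, Euclidean norm bounds, well-conditioned data, and a signal-to-noise ratio bounded above and below. The noise covariance is either known or uncertain in a Frobenius ball of small constant radius. We show that the gain in worst-case mean-squared error per signal has the exact order
$$\min\Big\{m,\ \sqrt{m\log(1+N^2/m)}\Big\},$$
uniformly in $N$ and $m$. Consequently, as $m\to\infty$, the robust linear estimator is asymptotically minimax among all estimators if and only if $\log N=o(m)$. For known covariance we also express the limit of the minimax risk as $N\to\infty$ through Minkowski sums contained in the signal set.

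**Key words.** Minimax Mean-Squared Error – Multiple Observations – Robust Estimation – Pinsker's Theorem – Equicorrelated Noise

## 1. Introduction and Summary of Main Results

### 1.1. Linear and Nonlinear Estimators: Single Signal

A standard way to estimate a vector $x$ with $\|x\|\le L$ from $y=Hx+w$ is to use the linear estimator with the least worst-case mean-squared error (MSE). This estimator can be computed by semidefinite programming [8].

In Gaussian noise, linearity often costs little. Pinsker [14] proved that linear estimators are asymptotically minimax on ellipsoids; see [13] for the sphere and [1] for recent bounds on the remainder. Donoho, Liu and MacGibbon [7] bounded the ratio of the linear and nonlinear risks by $1.25$ in diagonal problems. Juditsky and Nemirovski [11] obtained a logarithmic bound for arbitrary $H$ and intersections of ellipsoids.

### 1.2. Linear and Nonlinear Estimators: Multiple Signals

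The multiple signals model of [3] (see also [4]) is
$$y_k=Hx_k+w_k,\qquad \|x_k\|\le L,\qquad 1\le k\le N, \tag{1}$$
where $x_k\in\mathbb R^m$, $\mathbb Ew_kw_k^T=C$, and $\mathbb Ew_jw_k^T=B$ for $j\ne k$. The matrix $C$ may be uncertain. Only linear estimators are considered in [3].

When $B\succ0$, the noise vectors contain a common component. The differences $y_j-y_k$ are free of this component and describe the shape of the cloud $\{x_k\}$. Since the cloud must fit inside a ball, its shape restricts its position, and so carries information on the common noise. A linear estimator cannot use this information. We ask what it is worth, and how many signals are needed before it matters.

The bound of [11] applies to (1) with known $C$, but it does not decide whether the ratio of the two risks tends to one. The closest work on the mechanism is that of Kotekal and Gao [12], who use sparsity to recover common noise from centered scalar data and find minimax rates. Empirical Bayes estimation under correlation is studied in [10], with a coordinatewise benchmark.

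### 1.3. Main Results

Let $R_{\rm lin}$ and $R$ be the minimax MSE per signal over linear estimators and over all estimators. We take the noise to be Gaussian and $H$ to be known. Assumption A below requires $B\succ 0$, well-conditioned data and $L^2\asymp m$. Under it, $R_{\rm lin}\asymp m$. If the uncertainty radius of $C$ is at most a small constant, Theorems 1 and 2 give
$$R_{\rm lin}-R\ \asymp\ \psi(N,m):=\min\Big\{m,\sqrt{m\log(1+N^2/m)}\Big\}. \tag{2}$$
There are three regimes.

| number of signals | order of the gain per signal |
|---|---|
| $1\le N\le\sqrt m$ | $N$ |
| $\sqrt m\le N\le e^m$ | $\sqrt{m\log(eN^2/m)}$ |
| $N\ge e^m$ | $m$ |

Thus Pinsker's phenomenon holds exactly when the number of signals is subexponential in their dimension. The dependence on $N$ is due to the correlation: for $B=0$ and known $C$, the problem splits into $N$ independent ones.

The upper bound in (2) does not require a small radius. An example shows that the lower bound does. The lower bound is obtained through the minimax theorem, and we do not claim an efficient algorithm attaining it.

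For known covariance, Theorem 3 identifies $\lim_{N\to\infty}R$ for any compact signal set $K$. It is the supremum, over all sets with $K_0+K_1\subseteq K$, of the sum of two single signal minimax risks.

### 1.4. Organization of the Paper

Section 2 formulates the problem and computes $R_{\rm lin}$. Sections 3 and 4 prove the upper and the lower bound in (2). Section 5 treats the limit $N\to\infty$, and Section 6 contains examples. The known results that we use are collected in the appendix.

## 2. Problem Formulation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. The *elementary block circulant* matrix $\mathcal M(X,Y)$ has $N\times N$ blocks, equal to $X$ on the diagonal and to $Y$ elsewhere. It acts blockwise as $X+(N-1)Y$ on vectors with equal blocks, and as $X-Y$ on vectors whose blocks sum to zero.

In (1), $H$ is a known $n\times m$ matrix. The stacked noise is $\mathcal N(0,\mathcal M(C,B))$, where
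$$C\in\mathcal U=\{C=C^T:\ \|C-C_0\|\le\rho\}.$$
We define
$$R=\inf_{\hat x}\ \sup_{\|x_k\|\le L,\ C\in\mathcal U}\ \frac1N\,\mathbb E\|\hat x(y)-x\|^2 .$$
The value $R_{\rm lin}$ is defined in the same way with $\hat x$ linear, and $\Gamma=R_{\rm lin}-R$ is the *gain*.

**Assumption A.** For some $\kappa\ge1$, the number $L^2/m$ and all the eigenvalues of $H^TH$, $B$ and $C-B$ ($C\in\mathcal U$) lie in $[1/\kappa,\kappa]$.

The constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$.

Let $\Phi(X)=(H^TX^{-1}H)^{-1}$, and let $G(X)=\Phi(X)H^TX^{-1}$ be the least squares matrix for noise covariance $X$. The least squares estimator of the stacked vector has covariance $\mathcal M(P+Q,P)$, where
$$Q=\Phi(C-B),\qquad Q+NP=\Phi(C+(N-1)B).$$
Choose $C_*\in\mathcal U$ maximizing $\operatorname{Tr}(P+Q)$. From now on $P$ and $Q$ refer to $C_*$, and
$$S=P+Q,\qquad \Sigma=\mathcal M(S,P),\qquad \tau=\operatorname{Tr}S,\qquad s=\frac{L^2}{\tau},\qquad a=\frac{s}{1+s}.$$
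Let $G$ be the stacked least squares matrix for $C_*$. Its two components are $G^{(0)}=G(C_*+(N-1)B)$ and $G^{(1)}=G(C_*-B)$. When the true covariance is $C$, the vector $Gy$ has mean $x$ and covariance $\Sigma_C=\mathcal M(S_C,P_C)$, where $S_C=P_C+Q_C$ and
$$Q_C=G^{(1)}(C-B)G^{(1)T},\qquad Q_C+NP_C=G^{(0)}(C+(N-1)B)G^{(0)T}.$$

**Lemma 1.** *Under Assumption A:*

1. *The numbers $s$, $a$, $1-a$ and the eigenvalues of $P$ and $Q$ are $\asymp1$.*
2. *For $C\in\mathcal U$ we have $\operatorname{Tr}S_C\le\tau$, $\ \|P_C-P\|+\|Q_C-Q\|\lesssim\rho$, and $\|\Sigma_C-\Sigma\|^2\lesssim N\rho^2$.*
3. *$R_{\rm lin}=a\tau$, and this value is attained by $\hat x=aGy$.*

*Proof.* By the Gauss–Markov theorem, $\Phi(X)$ is the least element of $\{FXF^T:FH=I\}$. Hence $\Phi$ is monotone, homogeneous and superadditive. This gives $\Phi(B)\preceq P\preceq\Phi(C_*)$, and part 1 follows.

The derivative of the maximized trace at $C_*$ in the direction $C-C_*$ is $\operatorname{Tr}S_C-\tau$, so this number is nonpositive. The matrices $C_*-B$ and $C_*+(N-1)B$ have condition number at most $\kappa^2$. Thus $\|G^{(i)}\|_2\lesssim1$, which gives the rest of part 2.

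The MSE per signal of $aGy$ is at most $(1-a)^2L^2+a^2\tau=a\tau$. For the converse, take $C=C_*$ and draw $x$ as follows.

- With probability $\operatorname{Tr}P/\tau$, all the $x_k$ equal one random vector $\pm Lv$. Here $v$ is drawn from an orthonormal eigenbasis of $P$ with probability proportional to its eigenvalue, and the sign is uniform.
- Otherwise, the $x_k$ are drawn independently in the same way from $Q$.

Then $\mathbb Exx^T=s\Sigma$. Every linear estimator therefore has the same average MSE as under the prior $\mathcal N(0,s\Sigma)$, for which the Bayes risk is $a\operatorname{Tr}\Sigma=Na\tau$. □

In Sections 3 and 4 we write $y$ for $Gy$, and work in the *reduced model*
$$y=x+\xi,\qquad \xi\sim\mathcal N(0,\Sigma_C).$$
For a prior $\pi$ on $(x,C)$, let $r(\pi)$ be the Bayes risk per signal. For every scalar $a'$, orthogonality gives
$$N\,r(\pi)=\mathbb E\|x-a'y\|^2-\mathbb E\|\mathbb E(x\mid y)-a'y\|^2. \tag{3}$$

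## 3. An Upper Bound on the Gain

In this section $C=C_*$. The reduced observation is then sufficient, so $R\ge r(\pi)$ for every prior supported on $\{\|x_k\|\le L\}$. We construct two such priors. The first is suited to few signals.

**Lemma 2.** *Under Assumption A, $\Gamma\lesssim N+N^3/m$.*

*Proof.* We may assume $m\ge2$. Put $X=\Sigma^{-1/2}x$ and $Y=\Sigma^{-1/2}y=X+\Xi$, where $\Xi$ is standard Gaussian. Let $E_k$ be the projection on block $k$, and let $A_k=\Sigma^{1/2}E_k\Sigma^{1/2}$. Then
$$\|x_k\|^2=X^TA_kX,\qquad \operatorname{Tr}A_k=\tau,\qquad \|A_k\|_2=\|S\|_2 .$$

On $\mathcal S=\{X:X^TA_kX=L^2\text{ for all }k\}$, the matrix $V=(A_1X,\dots,A_NX)$ satisfies $V^TV\succeq\lambda_{\min}(Q)L^2I$. Thus $\mathcal S$ is a compact manifold. Its normal projection $\Pi=V(V^TV)^{-1}V^T$ has rank $N$, and its mean curvature vector is
$$h=-V(V^TV)^{-1}(\tau\mathbf 1-b),\qquad b_k=\operatorname{Tr}(\Pi A_k)\lesssim N .$$

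Give $X$ a density proportional to $e^{-\|X\|^2/2s}$ with respect to the surface measure of $\mathcal S$. The posterior density $F$ is proportional to $e^{-\|X-aY\|^2/2a}$. The divergence theorem states that $\int_{\mathcal S}[(I-\Pi)\nabla F+Fh]=0$, that is,
$$\mathbb E(X-aY\mid Y)=\mathbb E\big(\Pi(X-aY)+ah\mid Y\big).$$
We have $X-aY=(1-a)X-a\Xi$, $\ V^TX=L^2\mathbf 1$ and $(1-a)L^2=a\tau$. Hence
$$\Pi(X-aY)+ah=a\big(V(V^TV)^{-1}b-\Pi\Xi\big).$$
The second moment of this vector is $\lesssim N^3/m+N$. Since $\|\Sigma\|_2\lesssim N$ and $\mathbb E\|x-ay\|^2=Na\tau$, the claim follows from (3). □

The second prior is a Gaussian one with smooth cutoffs. The use of $\cos^2$ goes back to Bickel [5].

**Lemma 3.** *Under Assumption A there are $t_0\ge1$ and $c>0$, depending only on $\kappa$, such that $\Gamma\lesssim t\sqrt m+Ne^{-ct^2}$ for all $t\ge t_0$.*

*Proof.* Since $\Gamma\le L^2$, we may assume $4(t+1)\sqrt m\le L^2$. Define $s'$ by $s'\tau=L^2-2(t+1)\sqrt m$, and let $a'=s'/(1+s')$.

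Let $\chi(v)$ equal $1$ for $|v|\le t$, equal $\cos^2(\frac\pi2(|v|-t))$ for $t\le|v|\le t+1$, and vanish elsewhere. Then $\chi$ is continuously differentiable, and $(\chi')^2/\chi\lesssim\mathbf 1_{\{|v|>t\}}$ where $\chi>0$. Put
$$\varphi_0(\theta)=\chi\Big(\frac{\|\theta\|^2-s'\operatorname{Tr}P}{\sqrt m}\Big),\qquad 
\varphi_1(\theta,u)=\chi\Big(\frac{\|u\|^2+2\theta^Tu-s'\operatorname{Tr}Q}{\sqrt m}\Big).$$
Draw $\theta$ with density proportional to $\varphi_0$ with respect to $\mathcal N(0,s'P)$. Given $\theta$, draw $u_1,\dots,u_N$ independently with density $\varphi_1(\theta,u)/q(\theta)$ with respect to $\mathcal N(0,s'Q)$, where $q$ is the normalizing constant. Set $x_k=\theta+u_k$. Then $\|\theta\|\le L$ and
$$L^2-4(t+1)\sqrt m\le\|x_k\|^2\le L^2 .$$

Since $t\lesssim\sqrt m$, Bernstein's inequality shows that each argument of $\chi$ leaves $[-t,t]$ with Gaussian probability at most $p=4e^{-ct^2}$, uniformly in $\|\theta\|\le L$. Choose $t_0$ so that $p\le1/2$. The normalizing constants are then at least $1/2$.

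Let $\omega_0$ and $\omega_k$ be the gradients, in $\theta$ and in $u_k$, of the logarithm of the joint density with respect to the Gaussian law:
$$\omega_0=\nabla\log\varphi_0+\sum_{j}\big(\nabla_\theta\log\varphi_1(\theta,u_j)-\nabla\log q(\theta)\big),\qquad \omega_k=\nabla_u\log\varphi_1(\theta,u_k).$$
On the support of the prior, the arguments of $\chi$ have gradients of norm $O(1)$. Given $\theta$, the terms of the sum are independent and centered. Therefore
$$\mathbb E\|\omega_0\|^2\lesssim Np,\qquad \mathbb E\|\omega_k\|^2\lesssim p .$$

The gradient of the posterior density integrates to zero. With $\zeta=\Sigma^{-1}(y-x)$, this reads
$$\mathbb E\Big(-(s'P)^{-1}\theta+\omega_0+\sum_j\zeta_j\,\Big|\,y\Big)=0,\qquad \mathbb E\big(-(s'Q)^{-1}u_k+\omega_k+\zeta_k\mid y\big)=0 .$$
Multiply the first identity by $P$ and the second by $Q$, and add. Since $P\sum_j\zeta_j+Q\zeta_k=y_k-x_k$, we obtain
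$$\mathbb E(x_k\mid y)-a'y_k=a'\,\mathbb E(P\omega_0+Q\omega_k\mid y).$$
By (3),
$$r(\pi)\ge(1-a')^2L^2+a'^2\tau-O(t\sqrt m+Np).$$
The first two terms sum to at least $a\tau$, because $a$ minimizes their sum. □

**Theorem 1.** *Consider model (1) with Gaussian noise and known $H$, under Assumption A. Then $R_{\rm lin}-R\lesssim\psi(N,m)$.*

*Proof.* We always have $\Gamma\le a\tau\lesssim m$. If $N\le\sqrt m$, then $\psi\asymp N$ and Lemma 2 applies. Otherwise use Lemma 3 with $t=K\sqrt{\log(1+N^2/m)}$. For a large constant $K$ we have $t\ge t_0$ and $Ne^{-ct^2}\le\sqrt m$. □

## 4. A Lower Bound on the Gain

Throughout this section Assumption A holds and $\rho\le\rho_0$, where $\rho_0=\rho_0(\kappa)\in(0,1]$ is sufficiently small. In particular, the eigenvalues of $P_C$ and $Q_C$ are $\asymp1$.

Let $a\tau-\delta$ be the minimax risk per signal of the reduced model. Estimators in that model are also estimators in (1), so $0\le\delta\le\Gamma$. By Lemma 7, this risk equals $r(\pi)$ for some prior $\pi$ on $(x,C)$. Since $r$ is concave, we may take $\pi$ invariant under permutations of the signals. We fix this prior.

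Put
$$D=(L^2-\|x_1\|^2)+(\tau-\operatorname{Tr}S_C).$$
Both terms are nonnegative, and $D\lesssim m$. Identity (3) gives
$$\mathbb ED\lesssim\delta,\qquad \mathbb E\|\mathbb E(x_k\mid y)-ay_k\|^2\le\delta . \tag{4}$$
Let $W=\|y_1\|^2-L^2-\tau$. Given $(x,C)$, it has mean $-D$ and variance $4x_1^TS_Cx_1+2\operatorname{Tr}S_C^2$. Hence
$$\mathbb E|W|\lesssim\delta+\sqrt m. \tag{5}$$

The argument runs as follows. If $\delta$ is small, some $y_k$ splits into two nearly Gaussian parts that are nearly independent given the earlier centered observations. Independence makes large values of $\|y_k\|$ more likely than the constraint $\|x_k\|\le L$ allows. Three lemmas are needed.

**Lemma 4.** $\delta\gtrsim1$.

*Proof.* Let $h=Wy_1+2(s-1)Sy_1$. Gaussian integration by parts, together with $(1-a)(L^2+\tau)=\tau$, gives
$$\begin{aligned}
\mathbb E\,(x_1-ay_1)^TWy_1&=(1-a)\mathbb EW^2-\mathbb E[(\tau-\operatorname{Tr}S_C)D]-2\,\mathbb E\,y_1^TS_Cy_1,\\
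\mathbb E\,(x_1-ay_1)^TSy_1&=(1-a)\mathbb E\,x_1^TSx_1-a\,\mathbb E\operatorname{Tr}(SS_C).
\end{aligned}$$
Substitute the conditional mean and variance of $W$, and replace $S_C$ by $S$ at a cost $O(\rho m)$. The terms in $x_1^TSx_1$ cancel, and
$$\mathbb E\,(x_1-ay_1)^Th=-2as\operatorname{Tr}S^2+O(\rho m+\mathbb ED^2).$$
By (4), $\mathbb ED^2\lesssim m\delta$, and the left side has absolute value at most $(\delta\,\mathbb E\|h\|^2)^{1/2}$. Gaussian moment bounds give $\mathbb E\|h\|^2\lesssim m(m+\mathbb ED^2)$. Therefore
$$1\lesssim\rho+\delta+\sqrt{\delta(1+\delta)},$$
which proves the claim when $\rho_0$ is small. □

Let $\bar y$ be the average of the $y_k$, let $d_k=y_k-\bar y$, and let $d=(d_1,\dots,d_N)$. We write $\mathrm{KL}$ for relative entropy and $\mathsf I$ for mutual information. The next proof combines Brown's link between Bayes risk and Fisher information [6] with a conditioning argument of the kind used in [15].

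**Lemma 5.** *Let $N\ge4$. There is an index $k\le N/2$ with the following properties. Put $\mathcal F=\sigma(d_1,\dots,d_{k-1})$, $Y_0=\bar y$, $Y_1=d_k$, and*
$$P_0=P+\tfrac1NQ,\qquad P_1=\big(1-\tfrac1{N-k+1}\big)Q,\qquad \Lambda_i=((1+s)P_i)^{1/2}.$$

1. *$\mathsf I(Y_0;Y_1\mid\mathcal F)\lesssim\delta/N$.*
2. *On an enlarged probability space, $Y_i=\Lambda_ig_i+e_i$, where each $g_i$ is standard Gaussian and independent of $\mathcal F$, $\ \mathbb E\|e_0\|^2\lesssim\delta$, and $\mathbb E\|e_1\|^2\lesssim\delta+m/N$.*
3. *$Y_i=U_i+\eta_i$, where, given $(\mathcal F,C,U_i)$, the vector $\eta_i$ is $\mathcal N(0,P_{i,C})$ and $\|P_{i,C}-P_i\|\lesssim\rho$.*

*Proof.* Let $f$ be the density of $y$ with respect to $\gamma=\mathcal N(0,(1+s)\Sigma)$. Differentiating the Gaussian mixture gives
$$\Sigma\nabla\log f=\mathbb E(x\mid y)-ay-\mathbb E\big((\Sigma\Sigma_C^{-1}-I)\xi\mid y\big).$$
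By (4) and Lemmas 1 and 4,
$$\mathbb E\|\Sigma\nabla\log f\|^2\lesssim N(\delta+\rho^2)\lesssim N\delta .$$

Under $\gamma$, the vector $\bar y$ has law $\gamma_0=\mathcal N(0,\Lambda_0^2)$ and is independent of $d$, whose law we call $\gamma_d$. In these coordinates,
$$\|\Sigma\nabla\log f\|^2=N\|P_0\nabla_{\bar y}\log f\|^2+\|(I\otimes Q)\nabla_d\log f\|^2 .$$
Apply the logarithmic Sobolev inequality (Lemma 8) in each variable, conditionally on the other. Using convexity of KL for the second bound, we get
$$\mathbb E\,\mathrm{KL}(\operatorname{law}(\bar y\mid d)\,\|\,\gamma_0)\lesssim\delta,\qquad \mathrm{KL}(\operatorname{law}(d)\,\|\,\gamma_d)\lesssim N\delta. \tag{6}$$
The first bound implies $\mathsf I(\bar y;d)\lesssim\delta$.

Under $\gamma_d$, the law of $d_k$ given $d_1,\dots,d_{k-1}$ is $\mathcal N(\mu,\Lambda_1^2)$, where $\mu=-(d_1+\dots+d_{k-1})/(N-k+1)$. Expand $\mathsf I(\bar y;d)$ and the second entropy in (6) by the chain rule, and average over $k\le N/2$. This produces an index $k$ for which part 1 holds and
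$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(d_k\mid\mathcal F)\,\|\,\mathcal N(\mu,\Lambda_1^2)\big)\lesssim\delta .$$

The $d_j$ are exchangeable and sum to zero, so $\mathbb E\,d_i^Td_j\le0$ for $i\ne j$. Hence $\mathbb E\|\mu\|^2\lesssim m/N$. By convexity, the first bound in (6) remains true with $\mathcal F$ in place of $d$. Part 2 now follows from the transport inequality (Lemma 8), applied conditionally on $\mathcal F$.

For part 3, write $\xi_j=z+v_j$, where, given $(x,C)$, the vectors $z\sim\mathcal N(0,P_C)$ and $v_j\sim\mathcal N(0,Q_C)$ are independent. Let $\bar v$ be the average of all the $v_j$, and $\bar v'$ the average of $v_k,\dots,v_N$. Take $\eta_0=z+\bar v$ and $\eta_1=v_k-\bar v'$.

Given $C$, the vector $\eta_0$ is independent of $x$ and of the differences $v_j-\bar v$. These determine $\mathcal F$ and $U_0$. Likewise, $\eta_1$ is independent of $(x,v_1,\dots,v_{k-1},\bar v')$, which determines $\mathcal F$ and $U_1$. The bound on the covariances follows from Lemma 1. □

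The constraint on the signals enters through the following tail bound.

**Lemma 6.** *For sufficiently small $\varepsilon>0$ and $v\in\mathbb R^m$, let*
$$T(v)=\varepsilon\,v^T(I+2\varepsilon S)^{-1}v-\varepsilon L^2-\tfrac12\log\det(I+2\varepsilon S).$$
*Then $\mathbb Ee^{T(y_k)}\le e^{O(\rho\varepsilon^2m)}$, and*
$$T(v)=\varepsilon(\|v\|^2-L^2-\tau)-2\varepsilon^2v^TSv+\varepsilon^2\operatorname{Tr}S^2+O\big(\varepsilon^3(\|v\|^2+m)\big). \tag{7}$$

*Proof.* With $\Delta=S_C-S$, a Gaussian integral gives
$$\mathbb E\big(e^{T(y_k)}\mid x,C\big)=\det(I-2\varepsilon\Delta)^{-1/2}\exp\big(\varepsilon x_k^T(I-2\varepsilon\Delta)^{-1}x_k-\varepsilon L^2\big).$$
Now use $\operatorname{Tr}\Delta\le0$, $\|\Delta\|\lesssim\rho$ and $\|x_k\|\le L$. Formula (7) is a Taylor expansion. □

We can now prove the main result. The coupling in Step 2 is in the spirit of information constrained transport [2].

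**Theorem 2.** *For every $\kappa$ there are $\rho_0,c>0$ with the following property. In model (1) with Gaussian noise and known $H$, if Assumption A holds and $\rho\le\rho_0$, then*
$$R_{\rm lin}-R\ge c\,\psi(N,m)\qquad\text{for all }N,m\ge1 .$$

*Proof.* Suppose not. Then there is a sequence of instances along which $\delta/\psi\to0$. All limits below refer to this sequence, and $o_P$, $O_P$ denote orders in probability. Lemma 4 gives $\psi\to\infty$. Since $\psi\le\min\{m,N\}$, we have $m,N\to\infty$, $\delta=o(m)$ and $\delta=o(N)$.

*Step 1: choice of scale.* We have $\delta^2/m=o(\log(1+N^2/m))$, and eventually
$$\log(1+N^2/m)\le2\log(N/\delta)+\delta^2/m .$$
It follows that $1+\delta^2/m=o(\ell)$, where $\ell=\min\{m,\log(N/\delta)\}$. Let $\varepsilon^2m$ be the geometric mean of $1+\delta^2/m$ and $\ell$. Then
$$\varepsilon\to0,\qquad \delta+\sqrt m=o(\varepsilon m),\qquad \varepsilon^2m=o(\log(N/\delta)). \tag{8}$$

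Let $\mathbb P$ be the law of $(\mathcal F,Y_0,Y_1)$ from Lemma 5. Let $\mathbb P^\otimes$ be the law with the same conditional marginals under which $Y_0$ and $Y_1$ are independent given $\mathcal F$. By Pinsker's inequality and (8), their total variation distance satisfies
$$d_{TV}(\mathbb P,\mathbb P^\otimes)\lesssim\sqrt{\delta/N}=o(e^{-K\varepsilon^2m})\quad\text{for every fixed }K. \tag{9}$$
We will find an event that violates (9). Put
$$\alpha=(2s+1)\operatorname{Tr}S^2,\qquad \beta=2s^2\operatorname{Tr}(PQ).$$
Both are $\asymp m$. Since $\|P_0-P\|_2$ and $\|P_1-Q\|_2$ tend to zero,
$$(2s+1)(\operatorname{Tr}P_0^2+\operatorname{Tr}P_1^2)+2(1+s)^2\operatorname{Tr}(P_0P_1)=\alpha+\beta+o(m). \tag{10}$$

*Step 2: a change of measure.* Draw $\mathcal F$ from its law. Independently, draw jointly Gaussian vectors $g_0,g_1$ with standard marginals and
$$\mathbb Eg_0g_1^T=J:=2\varepsilon\Lambda_0\Lambda_1 .$$
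Then, independently for $i=0,1$, draw $(U_i,\eta_i)$ from its original conditional law given $(\mathcal F,g_i)$. For each $i$ separately, $(\mathcal F,g_i,U_i,\eta_i)$ has its original law. Set
$$Y_i=U_i+\eta_i,\qquad \tilde Y_i=Y_i+\varepsilon P_i(2U_i+\eta_i).$$
Let $\tilde{\mathbb P}$ be the law of $(\mathcal F,\tilde Y_0,\tilde Y_1)$. Then
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P^\otimes)=\mathsf I(\tilde Y_0;\tilde Y_1\mid\mathcal F)+\sum_{i=0,1}\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\tilde Y_i\mid\mathcal F)\,\|\,\operatorname{law}(Y_i\mid\mathcal F)\big).$$
By data processing, the first term is at most
$$-\tfrac12\log\det(I-JJ^T)=2\varepsilon^2(1+s)^2\operatorname{Tr}(P_0P_1)+o(\varepsilon^2m).$$

To bound the other terms, condition further on $(C,U_i)$ in the original model. This can only increase the expected entropy. The two laws become
$$\mathcal N\big(U_i+2\varepsilon P_iU_i,\ (I+\varepsilon P_i)P_{i,C}(I+\varepsilon P_i)\big)\quad\text{and}\quad\mathcal N(U_i,P_{i,C}).$$
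Their relative entropy is at most
$$\varepsilon^2\big(2U_i^TP_iU_i+\operatorname{Tr}P_i^2\big)+O\big(\rho\varepsilon^2(\|U_i\|^2+m)\big).$$
Parts 2 and 3 of Lemma 5 give $\mathbb E\,U_i^TP_iU_i=s\operatorname{Tr}P_i^2+o(m)$. By (10),
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P^\otimes)\le\varepsilon^2\big(\alpha+\beta+O(\rho m)+o(m)\big). \tag{11}$$

*Step 3: the inner product.* Write $\tilde Y_i=\Lambda_ig_i+\tilde e_i$. Then
$$\|\tilde e_0\|^2=O_P(\delta+\varepsilon^2m),\qquad \|\tilde e_1\|^2=O_P(\delta+\varepsilon^2m+m/N).$$
Both are $o_P(m)$. By (8),
$$|\tilde e_0^T\tilde e_1|=O_P\Big(\delta+\varepsilon^2m+\sqrt{m\delta/N}+\varepsilon m/\sqrt N\Big)=o_P(\varepsilon m).$$
Given $(\mathcal F,g_1,U_1,\eta_1)$, the vector $g_0$ is $\mathcal N(Jg_1,I-JJ^T)$. Hence
$$\tilde e_1^T\Lambda_0g_0=O_P\big((1+\varepsilon\sqrt m)\|\tilde e_1\|\big)=o_P(\varepsilon m),$$
and the same holds for $\tilde e_0^T\Lambda_1g_1$. Finally, $g_0^T\Lambda_0\Lambda_1g_1$ has mean $2\varepsilon\|\Lambda_0\Lambda_1\|^2$ and variance $O(m)$. Thus
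$$\tilde Y_0^T\tilde Y_1=2\varepsilon(1+s)^2\operatorname{Tr}(P_0P_1)+o_P(\varepsilon m). \tag{12}$$
The same estimates, with $J=0$ and $e_i$ in place of $\tilde e_i$, show that $Y_0^TY_1=o_P(\varepsilon m)$ under $\mathbb P^\otimes$.

*Step 4: the norms.* Under $\mathbb P$ we have $Y_0+Y_1=y_k$. By (5) and (8), $\|Y_0+Y_1\|^2=L^2+\tau+o_P(\varepsilon m)$ under $\mathbb P$. By (9), this also holds under $\mathbb P^\otimes$. Step 3 then gives
$$\|Y_0\|^2+\|Y_1\|^2=L^2+\tau+o_P(\varepsilon m) \tag{13}$$
under $\mathbb P^\otimes$.

Relation (13) also holds for the pair of Step 2. To see this, let $Y_0',Y_1'$ have the same conditional marginals and, given $\mathcal F$, be independent of each other and of $(Y_0,Y_1)$. Then
$$\|Y_0\|^2+\|Y_1\|^2=(\|Y_0\|^2+\|Y_1'\|^2)+(\|Y_0'\|^2+\|Y_1\|^2)-(\|Y_0'\|^2+\|Y_1'\|^2),$$
and each of the three pairs on the right is distributed as under $\mathbb P^\otimes$.

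Lemma 5 gives $Y_i^TP_iY_i=(1+s)\operatorname{Tr}P_i^2+o_P(m)$ and $Y_i^TP_i\eta_i=\operatorname{Tr}P_i^2+o_P(m)$. Since $\tilde Y_i-Y_i=\varepsilon P_i(2Y_i-\eta_i)$,
$$\|\tilde Y_i\|^2=\|Y_i\|^2+2\varepsilon(2s+1)\operatorname{Tr}P_i^2+o_P(\varepsilon m).$$
Let $\tilde y=\tilde Y_0+\tilde Y_1$. Combining the last formula with (10), (12) and (13), we find
$$\|\tilde y\|^2=L^2+\tau+2\varepsilon(\alpha+\beta)+o_P(\varepsilon m).$$
Moreover, $\tilde y$ differs by $o_P(\sqrt m)$ from a centered Gaussian vector whose covariance is $(1+s)S+o(1)$ in spectral norm. Thus $\tilde y^TS\tilde y=(1+s)\operatorname{Tr}S^2+o_P(m)$. Substituting in (7),
$$T(\tilde y)=\varepsilon^2(\alpha+2\beta)+o_P(\varepsilon^2m). \tag{14}$$

*Step 5: the contradiction.* Consider the event
$$\mathcal E=\{T(Y_0+Y_1)\ge\varepsilon^2(\alpha+\tfrac32\beta)\}.$$
By (14), $\tilde{\mathbb P}(\mathcal E)\to1$. Data processing gives
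$$\tilde{\mathbb P}(\mathcal E)\log\frac1{\mathbb P^\otimes(\mathcal E)}\le\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P^\otimes)+\log2 .$$
The constants in the terms $O(\rho m)$ of (11) and Lemma 6 depend only on $\kappa$. We may therefore take $\rho_0$ so small that both terms are at most $\beta/8$. Since $\varepsilon^2m\to\infty$, eventually
$$\mathbb P^\otimes(\mathcal E)\ge e^{-\varepsilon^2(\alpha+5\beta/4)} .$$
On the other hand, Lemma 6 and Markov's inequality give
$$\mathbb P(\mathcal E)\le e^{-\varepsilon^2(\alpha+11\beta/8)} .$$
As $\varepsilon^2\beta\to\infty$, the two probabilities eventually differ by at least $\frac12e^{-K\varepsilon^2m}$ for a constant $K$. This contradicts (9). □

**Corollary 1.** *Consider a sequence of instances satisfying the hypotheses of Theorem 2 with a fixed $\kappa$. Then $R/R_{\rm lin}\to1$ if and only if $m\to\infty$ and $\log N=o(m)$.*

*Proof.* By Lemma 1 and Theorems 1 and 2, $1-R/R_{\rm lin}\asymp\psi(N,m)/m$. □

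## 5. The Limit of Many Signals

For fixed $m$, the limit of the minimax risk can be identified exactly, and Assumption A is not needed. Let $r(K;V)$ denote the minimax MSE for estimating a single vector $x\in K$ from an observation with law $\mathcal N(Hx,V)$.

**Theorem 3.** *Let $H$ have full column rank, let the noise be Gaussian with known $C\succ B\succ0$, and let $K\subset\mathbb R^m$ be nonempty and compact. Let $R_N$ be the minimax MSE per signal in (1) under the constraints $x_k\in K$. Then $R_N$ is nonincreasing, and*
$$\lim_{N\to\infty}R_N=\sup_{K_0+K_1\subseteq K}\big\{r(K_0;B)+r(K_1;C-B)\big\}, \tag{15}$$
*where $K_0$ and $K_1$ range over nonempty compact sets.*

*Proof.* Write $w_k=z+v_k$, with independent $z\sim\mathcal N(0,B)$ and $v_k\sim\mathcal N(0,C-B)$.

Suppose $K_0+K_1\subseteq K$. Put $x_k=\theta+u_k$, where $\theta$ and the $u_k$ are independent and have least favorable priors for the two single signal problems. Reveal $\omega=H\theta+z$ to the estimator. The data then consist of $\omega$ and the vectors $Hu_k+v_k$, and the posterior factorizes. Hence $R_N\ge r(K_0;B)+r(K_1;C-B)$ for every $N$.

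For the converse, let $\pi_N$ be an exchangeable least favorable prior for $N$ signals, so that
$$R_N=\mathbb E_{\pi_N}\|x_1-\mathbb E(x_1\mid y_1,\dots,y_N)\|^2 .$$
Discarding $y_N$ shows that $R_N\le R_{N-1}$. Along a subsequence, all the finite marginals of $\pi_N$ converge weakly to those of an exchangeable law $\pi$ on $K^{\mathbb N}$. For every bounded continuous $\phi$ and fixed $l$,
$$\lim_N R_N\le\mathbb E_\pi\|x_1-\phi(y_1,\dots,y_l)\|^2 .$$
By density of such functions and martingale convergence,
$$\lim_N R_N\le\mathbb E_\pi\|x_1-\mathbb E(x_1\mid y_1,y_2,\dots)\|^2. \tag{16}$$

By de Finetti's theorem, the $x_k$ are independent with a common law $\mu$, given a random measure $\mu$ on $K$. Let $\theta$ be the mean of $\mu$, let $\nu$ be $\mu$ translated to mean zero, and let $u_k=x_k-\theta$.

The averages of the $y_k$ converge almost surely to $\omega=H\theta+z$. The empirical law of the $y_k-\omega$ converges to the convolution of $\mathcal N(0,C-B)$ with the image of $\nu$ under $H$. Its characteristic function determines $\nu$. We may therefore bound (16) by the error of the estimator
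$$\mathbb E(\theta\mid\nu,\omega)+\mathbb E(u_1\mid\nu,\,y_1-\omega).$$
Given $\nu$, the pairs $(\theta,z)$ and $(u_1,v_1)$ are independent. Also $u_1\in K_1:=\operatorname{supp}\nu$ and $\theta\in K_0:=\{\theta':\theta'+K_1\subseteq K\}$. The conditional MSE is thus a sum of two Bayes risks, and is at most $r(K_0;B)+r(K_1;C-B)$. Averaging over $\nu$ completes the proof. □

## 6. Examples

### 6.1. Joint and Separate Estimation

Suppose that $H$ is square and the hypotheses of Theorem 2 hold. By Lemma 1, the best linear estimator is $\hat x_k=aH^{-1}y_k$, with $a$ independent of $N$. Joint linear estimation therefore gains nothing over separate linear estimation.

The best separate nonlinear estimator improves on this by $O(1)$, by Theorem 1 with $N=1$. Once $\psi(N,m)$ exceeds a constant depending on $\kappa$, it follows that joint estimation improves on the best separate estimation by order $\psi(N,m)$ per signal.

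### 6.2. Scalar Signals

Let $m=n=1$, $H=1$ and $K=[-L,L]$, with known $C>B>0$. The risk $r$ is translation invariant and monotone in the set, so (15) becomes
$$\lim_{N\to\infty} R_N=\sup_{0\le t\le L}\big\{r([-t,t];B)+r([-(L-t),L-t];C-B)\big\}.$$
The least favorable configuration divides the radius $L$ between the position of the signals and their spread.

### 6.3. A Larger Uncertainty Radius

The restriction on $\rho$ in Theorem 2 cannot be dropped. Take $H=B=I$, $C_0=2I$, $L^2=m$ and $\rho=1/2$. Assumption A holds with $\kappa=2$. Here $\tau=2m+\sqrt m/2$, so $R_{\rm lin}=2m/3+O(\sqrt m)$. We claim that
$$\Gamma\lesssim\sqrt m+N/m. \tag{17}$$
For $N=m$ this is $o(\psi)$, since $\psi\asymp\sqrt{m\log m}$.

Let $m$ be large. Repeat the construction of Lemma 3 with the nominal values $P=Q=I$ and $\tau=2m$, with $t$ a large constant, and with
$$\varphi_1(\theta,u)=\chi\Big(\frac{\|u^\perp\|^2-s'm}{\sqrt m}\Big).$$
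Here $\hat\theta=\theta/\|\theta\|$ and $u^\perp=u-(\hat\theta^Tu)\hat\theta$. The gradient in $\theta$ of the argument of $\chi$ has squared norm $O((\hat\theta^Tu)^2/m)$ on the support. Hence $\mathbb E\|\omega_0\|^2\lesssim1+N/m$ and $\mathbb E\|\omega_k\|^2\lesssim1$. The computation of Lemma 3 shows that the Bayes risk for estimating $\theta+u_1$ from the observations $\theta+u_k+\xi_k$ is at least $2m/3-O(\sqrt m+N/m)$.

Now take the signals to be $x_k=\theta+u_k^\perp$, which satisfy $\|x_k\|\le L$. Given $\theta$, the remainders $(\hat\theta^Tu_k)\hat\theta$ are independent Gaussian vectors, independent of the signals. The same observations therefore follow model (1) with
$$C=C_0+s'\hat\theta\hat\theta^T,$$
and $C\in\mathcal U$ because $s'\le1/2$. Finally, $\mathbb E\|\theta+u_1-x_1\|^2\le1/2$, so the Bayes risks for $x_1$ and for $\theta+u_1$ differ by $O(\sqrt m)$. This proves (17).

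In this example the uncertainty in $C$ is large enough to conceal the direction of $\theta$, which the norm constraints would otherwise reveal.

## Appendix. Known Results

**Lemma 7 (minimax theorem [17]).** *Consider a Gaussian model with a compact parameter set, whose mean and nonsingular covariance depend continuously on the parameter. For estimating a continuous function of the parameter under squared error, the minimax risk equals the maximum of the Bayes risk over all priors, and the maximum is attained.*

**Lemma 8 (logarithmic Sobolev and transport inequalities [9, 16]).** *Let $\gamma$ be a nondegenerate Gaussian law on a Euclidean space, with covariance $V$, and let $\mu$ have a smooth positive density $f$ with respect to $\gamma$. Then*
$$\mathrm{KL}(\mu\,\|\,\gamma)\le\tfrac12\|V\|_2\,\mathbb E_\mu\|\nabla\log f\|^2 .$$
*Moreover, there is a coupling of $X\sim\mu$ and $Z\sim\gamma$ with*
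$$\mathbb E\|X-Z\|^2\le2\|V\|_2\,\mathrm{KL}(\mu\,\|\,\gamma).$$
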